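# How to prove that the quadratic CMB estimator is lossless without differentiating the likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tegmark's quadratic estimator of the cosmic microwave background (CMB) power spectrum has the smallest error bars of any unbiased method and loses no information. We give a proof of this theorem with the following features:

(1) It rests on one exact identity, obtained by adding a faint mock sky to the map and shifting the integration variable.

(2) It needs no determinants, matrix derivatives, Lagrange multipliers or Gaussian four-point formula, and it does not invoke the Cramér–Rao inequality.

(3) It assumes nothing about a rival estimator beyond finite variance.

(4) It covers arbitrary cosmological parameters, singular Fisher matrices and maps with modes projected out.

## I. INTRODUCTION

A CMB map is usually compressed to a power spectrum before cosmological models are fitted to it. The justification is a theorem of Tegmark [1]: for a Gaussian sky, a certain quadratic estimator is unbiased, and at the fiducial model its covariance is the inverse Fisher matrix, which no unbiased estimator can improve on.

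The original proof finds the best quadratic form with a Lagrange multiplier, following Hamilton's treatment of galaxy surveys [2]. It computes the covariance from the Gaussian four-point function, quotes the Gaussian Fisher matrix, and then quotes the Cramér–Rao inequality. The four-point computation is still in use [3]. The review [4] avoids the general inequality by comparing only quadratic estimators.

The simplest proof we know of recognizes the estimator as the gradient of the log-likelihood, or *score*. This connection was made by Bond, Jaffe and Knox [5] and developed in general by Alsing and Wandelt [6]. Written out in full, that proof requires three things:

1. The derivatives of $\mathbf C^{-1}$ and $\ln\det\mathbf C$, where $\mathbf C$ is the pixel covariance, to find the score.
2. A second calculation, of the mean Hessian or of fourth moments, to find the covariance of the score.
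3. The information inequality, with its regularity conditions checked for an arbitrary rival.

Statisticians know the estimator and its local optimality from the theory of variance components [7,8]. The argument in [8], which we cite from memory, also differentiates the density with respect to the parameters.

We will use a more basic fact instead: *power spectra add when independent maps are added.* Raising a multipole is therefore a random shift of the map, and the effect of a shift on a Gaussian is found by expanding a square. The three items above are replaced by one identity, equation (8), and the limit $(\cosh\epsilon a-1)/\epsilon^2\to a^2/2$.

The ingredients are classical. The shift formula is the finite-dimensional case of that of Cameron and Martin [9], and averaging over a weak random signal is a standard device in detection theory [10]. The resulting equation (9) is equivalent to the known formula for the score, and is a relative of Price's theorem [11]. The final subtraction is the orthogonality argument of Lehmann and Scheffé [12]. Our contribution is the route through them, which we have not seen applied to this theorem. Each step is derived below.

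Section II states the theorem, and Section III proves that the estimator is unbeatable. Section IV gives a small example, Section V treats cosmological parameters, and Section VI concludes. Monopole and dipole removal is handled in the Appendix.

## II. WHAT HAS TO BE PROVED

### A. The estimator

The map $\mathbf x\in\mathbb R^n$ is Gaussian, with zero mean and covariance

$$\mathbf C(\mathbf c)=\mathbf N+\sum_\ell c_\ell\,\mathbf P^\ell .\tag{1}$$

The vector $\mathbf c$ contains the finitely many powers $c_\ell\ge0$ to be measured. The known matrices $\mathbf N$ and $\mathbf P^\ell$ are symmetric and positive semidefinite. In the CMB problem, $\mathbf N$ is the noise covariance and $\mathbf P^\ell_{ij}=\sum_m Y_{\ell m}(\hat{\mathbf r}_i)Y_{\ell m}(\hat{\mathbf r}_j)$, with real spherical harmonics. Nothing is assumed about the survey geometry.

Fix a fiducial spectrum $\mathbf c^*$ for which $\mathbf C\equiv\mathbf C(\mathbf c^*)$ is invertible. We write $\langle\cdot\rangle_{\mathbf c}$ for averages when the true spectrum is $\mathbf c$. Averages and covariances with no subscript refer to $\mathbf c^*$, and

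$$\mathrm{Cov}(\mathbf g,\mathbf h)\equiv\langle\mathbf g\mathbf h^t\rangle-\langle\mathbf g\rangle\langle\mathbf h\rangle^t,\qquad \mathrm{Cov}(\mathbf g)\equiv\mathrm{Cov}(\mathbf g,\mathbf g).$$

A *statistic* or *estimator* is any measurable function of the map with finite variance at $\mathbf c^*$.

The method of [1] is built from $\mathbf E^\ell\equiv\frac12\mathbf C^{-1}\mathbf P^\ell\mathbf C^{-1}$ and the quantities

$$y_\ell\equiv\mathbf x^t\mathbf E^\ell\mathbf x,\qquad b_\ell\equiv\mathrm{tr}\,\mathbf E^\ell\mathbf N,\qquad \mathbf F_{\ell\ell'}\equiv\tfrac12\,\mathrm{tr}\,\mathbf C^{-1}\mathbf P^\ell\mathbf C^{-1}\mathbf P^{\ell'} .\tag{2}$$

For now, $\mathbf F$ is just a name for this symmetric matrix. Since $\langle y_\ell\rangle_{\mathbf c}=\mathrm{tr}\,\mathbf E^\ell\mathbf C(\mathbf c)$, we have

$$\langle\mathbf y\rangle_{\mathbf c}=\mathbf b+\mathbf F\mathbf c .\tag{3}$$

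When $\mathbf F$ is invertible, the estimator

$$\tilde{\mathbf c}\equiv\mathbf F^{-1}(\mathbf y-\mathbf b)\tag{4}$$

is therefore *unbiased*: $\langle\tilde{\mathbf c}\rangle_{\mathbf c}=\mathbf c$ for every $\mathbf c$.

### B. The theorem

1. **Error bars.** *$\mathrm{Cov}(\mathbf y)=\mathbf F$. If $\mathbf F$ is invertible, then $\mathrm{Cov}(\tilde{\mathbf c})=\mathbf F^{-1}$.*

2. **The method is unbeatable.** *If $\mathbf F$ is invertible, every unbiased estimator $\hat{\mathbf c}$, however nonlinear, satisfies*
$$\mathrm{Cov}(\hat{\mathbf c})=\mathbf F^{-1}+\mathrm{Cov}(\hat{\mathbf c}-\tilde{\mathbf c}).\tag{5}$$
*Hence $\mathrm{Cov}(\hat{\mathbf c})\ge\mathbf F^{-1}$, with equality only if $\hat{\mathbf c}=\tilde{\mathbf c}$ almost everywhere.*

3. **The method is lossless.** *Let $\mathbf c$ depend differentiably on any parameters $\boldsymbol\theta$, with $\mathbf c(\boldsymbol\theta^*)=\mathbf c^*$ and Jacobian $\mathbf J$ there. Whether or not $\mathbf F$ is invertible, the map $\mathbf x$ and the compressed data $\mathbf y$ have the same Fisher matrix $\mathbf J^t\mathbf F\mathbf J$ at $\boldsymbol\theta^*$. Moreover, every estimator can be replaced by an affine function of $\mathbf y$ with no larger covariance and the same mean to first order in $\boldsymbol\theta-\boldsymbol\theta^*$.*

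Matrix inequalities are meant in the positive semidefinite sense. Taking $\boldsymbol\theta=\mathbf c$ in part 3 identifies $\mathbf F$ as the power spectrum Fisher matrix.

### C. Window functions

We define the *window function* of a statistic $g$ as its response to a little extra power,

$$W_\ell(g)\equiv\lim_{t\downarrow0}\frac{\langle g\rangle_{\mathbf c^*+t\mathbf e_\ell}-\langle g\rangle}{t},\tag{6}$$

where $\mathbf e_\ell$ is the $\ell$th unit vector. We will see that the limit always exists. A vector of statistics has a window matrix, with one row per component. The window matrix of $\mathbf y$ is $\mathbf F$ by equation (3), and that of any unbiased estimator is $\mathbf I$.

## III. THE PROOF

### A. Extra power is a random shift...

Write $\mathbf u\cdot\mathbf x\equiv\mathbf u^t\mathbf C^{-1}\mathbf x$ and $|\mathbf x|^2\equiv\mathbf x\cdot\mathbf x$. The fiducial density is $f(\mathbf x)\propto e^{-|\mathbf x|^2/2}$, so

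$$f(\mathbf x-\epsilon\mathbf u)=f(\mathbf x)\,e^{\epsilon\,\mathbf u\cdot\mathbf x}\,e^{-\epsilon^2|\mathbf u|^2/2}.\tag{7}$$

Let $\mathbf u$ be a mock sky: a zero-mean Gaussian map with covariance $\mathbf P^\ell$, independent of $\mathbf x$. Then $\mathbf x+\epsilon\mathbf u$ is a map with spectrum $\mathbf c^*+\epsilon^2\mathbf e_\ell$.

Take any statistic $g$, and subtract a constant so that $\langle g\rangle=0$. For fixed $\mathbf u$, the mean of $g(\mathbf x+\epsilon\mathbf u)$ is the integral of $g(\mathbf x)$ against (7). Now average over $\mathbf u$. Since $\mathbf u$ and $-\mathbf u$ are equally likely, we may replace $e^{\epsilon\,\mathbf u\cdot\mathbf x}$ by $\cosh(\epsilon\,\mathbf u\cdot\mathbf x)$. Since $g(\mathbf x)$ has zero mean and is independent of $\mathbf u$, we may then subtract 1 from the cosh. This gives the exact identity

$$\frac{\langle g(\mathbf x+\epsilon\mathbf u)\rangle}{\epsilon^2}=\left\langle g(\mathbf x)\;\frac{\cosh(\epsilon\,\mathbf u\cdot\mathbf x)-1}{\epsilon^2}\;e^{-\epsilon^2|\mathbf u|^2/2}\right\rangle .\tag{8}$$

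### B. ...so every window function is a covariance...

Let $\epsilon\downarrow0$. The fraction on the right of (8) decreases to $\frac12(\mathbf u\cdot\mathbf x)^2$, and the exponential increases to 1. For $\epsilon\le\epsilon_0$, the integrand is thus bounded in absolute value by $\epsilon_0^{-2}|g|\,e^{\epsilon_0(|\mathbf x|^2+|\mathbf u|^2)/2}$. Because $\mathbf x$ and $\mathbf u$ are Gaussian, this has a finite mean for small $\epsilon_0$ by the Cauchy–Schwarz inequality. So the averages leading to (8) converge absolutely, and we may take the limit inside:

$$W_\ell(g)=\left\langle g(\mathbf x)\,\tfrac12(\mathbf u\cdot\mathbf x)^2\right\rangle .$$

The average of $\frac12(\mathbf u\cdot\mathbf x)^2$ over mock skies is $\frac12\mathbf x^t\mathbf C^{-1}\mathbf P^\ell\mathbf C^{-1}\mathbf x$, which is $y_\ell$. Therefore

$$\boxed{\,W_\ell(g)=\mathrm{Cov}(g,y_\ell)\,}\tag{9}$$

for every statistic $g$, since neither side changes when a constant is added to $g$.

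### C. ...and nothing beats the quadratic estimator

Applying (9) to the components of $\mathbf y$ gives $\mathrm{Cov}(\mathbf y)=\mathbf F$, and hence $\mathrm{Cov}(\tilde{\mathbf c})=\mathbf F^{-1}$. This is part 1.

If $\hat{\mathbf c}$ is unbiased, then $\hat{\mathbf c}-\tilde{\mathbf c}$ has zero mean for every spectrum, so its window matrix vanishes. By (9) it is uncorrelated with $\mathbf y$, and hence with $\tilde{\mathbf c}$. The covariances of $\tilde{\mathbf c}$ and $\hat{\mathbf c}-\tilde{\mathbf c}$ therefore add, which is equation (5). If the last term of (5) vanishes, then $\hat{\mathbf c}-\tilde{\mathbf c}$ equals its mean, zero, almost everywhere. This is part 2. ∎

Equation (9) also solves the constrained problem from which [1] starts, namely to minimize the variance of $g$ subject only to $W_\ell(g)=1$ for a single $\ell$. The Cauchy–Schwarz inequality gives $\mathrm{Var}(g)\ge1/\mathbf F_{\ell\ell}$, and $y_\ell/\mathbf F_{\ell\ell}$ attains the bound. There is no need to assume that $g$ is quadratic.

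## IV. A WORKED EXAMPLE: TWO PIXELS

As in [1], the estimator is unbiased for all spectra, while error bars are compared at the fiducial one. A small example shows that this restriction is unavoidable.

Take two independent pixels with variances $1+c$ and $2+c$. Equation (4) becomes

$$\tilde c=\frac{w_1(x_1^2-1)+w_2(x_2^2-2)}{w_1+w_2},\qquad w_i=\frac1{(i+c^*)^2},$$

with variance $2/(w_1+w_2)$ at $c^*$. By part 2, this is the only unbiased estimator with so small a variance. But $w_1/w_2$ changes with $c^*$, so no unbiased estimator is best at two different values of $c$.

## V. FROM THE POWER SPECTRUM TO COSMOLOGICAL PARAMETERS

### A. Removing power

Changing a cosmological parameter can raise some multipoles and lower others. For part 3 we therefore need (9) in the form

$$\langle g\rangle_{\mathbf c^*+\boldsymbol\delta}=\langle g\rangle+\mathrm{Cov}(g,\mathbf y)\,\boldsymbol\delta+o(\|\boldsymbol\delta\|),\tag{10}$$

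for $\boldsymbol\delta$ with entries of either sign. A mock sky can only add power, so we will start from a slightly fainter map. In this subsection, a matrix subscript denotes the covariance of the map.

We first record an error bound. Equation (8) holds for any positive definite $\mathbf C$ and any mock covariance $\mathbf S$. Suppose that $\mathbf 0\le\mathbf S\le\mathbf C$ and $\epsilon\le1/4$, and put $a=\mathbf u\cdot\mathbf x$ and $R=|\mathbf x|^2+|\mathbf u|^2$, so that $|a|\le R/2$. By Taylor's theorem, the factor multiplying $g$ in (8) differs from $a^2/2$ by at most

$$\epsilon^2\left(a^4\cosh\epsilon a+a^2|\mathbf u|^2\right)\le\epsilon^2(R^4+R^3)\,e^{R/8}.$$

Here $R$ is a sum of squares of $2n$ independent zero-mean Gaussians of variance at most 1. The Cauchy–Schwarz inequality therefore gives a constant $K$, depending only on $n$, such that

$$\left|\langle g\rangle_{\mathbf C+\epsilon^2\mathbf S}-\langle g\rangle_{\mathbf C}-\tfrac{\epsilon^2}{2}\,\mathrm{Cov}_{\mathbf C}\!\left(g,\mathbf x^t\mathbf C^{-1}\mathbf S\mathbf C^{-1}\mathbf x\right)\right|\le K\epsilon^4\langle g^2\rangle_{\mathbf C}^{1/2}.\tag{11}$$

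Now fix $\kappa>0$ with $\sum_\ell\mathbf P^\ell\le\kappa\mathbf C$. For small $\boldsymbol\delta\neq\mathbf 0$, set $\mathbf D=\sum_\ell\delta_\ell\mathbf P^\ell$ and $r=\kappa\max_\ell|\delta_\ell|$, so that $-r\mathbf C\le\mathbf D\le r\mathbf C$. The fainter map has covariance $\mathbf B=(1-r)\mathbf C$. Its density is at most $(1-r)^{-n/2}f$ and tends to $f$ as $r\to0$. Hence $\langle g^2\rangle_{\mathbf B}$ stays bounded, and $\mathrm{Cov}_{\mathbf B}(g,\mathbf y)\to\mathrm{Cov}(g,\mathbf y)$ by dominated convergence.

Apply (11) with $\mathbf B$ in place of $\mathbf C$ and $\epsilon^2=4r$, once with $\epsilon^2\mathbf S=r\mathbf C+\mathbf D$ and once with $\epsilon^2\mathbf S=r\mathbf C$. Both choices are allowed when $r\le1/64$. Subtracting the results gives

$$\langle g\rangle_{\mathbf C+\mathbf D}-\langle g\rangle_{\mathbf C}=(1-r)^{-2}\,\mathrm{Cov}_{\mathbf B}(g,\mathbf y)\,\boldsymbol\delta+O(r^2),$$

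which proves (10).

### B. The Fisher matrix is unchanged

The score of a data set is the function $\boldsymbol\sigma$ of those data for which $\nabla_{\boldsymbol\theta}\langle h\rangle=\langle h\boldsymbol\sigma\rangle$ at $\boldsymbol\theta^*$ for every bounded function $h$ of those data. The Fisher matrix is $\langle\boldsymbol\sigma\boldsymbol\sigma^t\rangle$. This is the usual definition $\boldsymbol\sigma=\nabla_{\boldsymbol\theta}\ln f$ in integrated form, which makes sense even if $\mathbf y$ has no density. For a smoothly parametrized Gaussian it agrees with the mean-Hessian definition used in [1], as one sees by differentiating $\int f=1$ twice.

By (10) and the chain rule, the score of the map is

$$\boldsymbol\sigma=\mathbf J^t(\mathbf y-\langle\mathbf y\rangle).\tag{12}$$

This is a function of $\mathbf y$ alone, and it has the required property in particular when $h$ is a function of $\mathbf y$. It is therefore also the score of $\mathbf y$. By part 1, both Fisher matrices equal $\mathbf J^t\mathbf F\mathbf J$.

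In [1], the equality of the two Fisher matrices is discussed through a Gaussian approximation valid at high $\ell$. It is in fact exact at all multipoles, in agreement with the general results of [6,13].

### C. No estimator needs the rest of the map

Given any vector of statistics $\mathbf g$, let $\mathbf g'$ be its least-squares fit by an affine function of $\mathbf y$ under the fiducial distribution. This is an orthogonal projection onto a finite-dimensional space, so it exists even if $\mathbf F$ is singular. The residual $\mathbf g-\mathbf g'$ has zero mean and is uncorrelated with $\mathbf y$. Consequently

$$\mathrm{Cov}(\mathbf g)=\mathrm{Cov}(\mathbf g')+\mathrm{Cov}(\mathbf g-\mathbf g'),$$

and (10) shows that $\langle\mathbf g-\mathbf g'\rangle_{\mathbf c(\boldsymbol\theta)}=o(\|\boldsymbol\theta-\boldsymbol\theta^*\|)$. This completes the proof of part 3. ∎

When $\mathbf J^t\mathbf F\mathbf J$ is invertible, the best estimator can be written down:

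$$\tilde{\boldsymbol\theta}=\boldsymbol\theta^*+(\mathbf J^t\mathbf F\mathbf J)^{-1}\boldsymbol\sigma .$$

It is unbiased to first order by (3), and its covariance is $(\mathbf J^t\mathbf F\mathbf J)^{-1}$. If $\hat{\boldsymbol\theta}$ is also unbiased to first order, then (10) gives $\mathrm{Cov}(\hat{\boldsymbol\theta}-\tilde{\boldsymbol\theta},\boldsymbol\sigma)=\mathbf 0$. As in Section III C, it follows that $\mathrm{Cov}(\hat{\boldsymbol\theta})\ge\mathrm{Cov}(\tilde{\boldsymbol\theta})$.

## VI. CONCLUSIONS

Adding a faint mock sky to the map shows that the window function of any statistic equals its covariance with $\mathbf y$. The quadratic form does not have to be guessed or optimized, since it appears as the leading term of a cosh. Tegmark's theorem follows by applying this one fact to three statistics:

- Applied to $\mathbf y$ itself, it gives the error bars.
- Applied to the difference of two unbiased estimators, it shows that the method is unbeatable.
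- Applied to the residual of a least-squares fit, it shows that the method is lossless.

## APPENDIX: MAPS WITH MODES REMOVED

Let the orthonormal columns of $\mathbf Z$ span the discarded modes, such as the monopole and dipole, and put $\boldsymbol\Pi=\mathbf I-\mathbf Z\mathbf Z^t$. The available map $\boldsymbol\Pi\mathbf x$ lies in the range $V$ of $\boldsymbol\Pi$. There it obeys equation (1) with the positive semidefinite matrices $\boldsymbol\Pi\mathbf N\boldsymbol\Pi$ and $\boldsymbol\Pi\mathbf P^\ell\boldsymbol\Pi$. Its fiducial covariance $\tilde{\mathbf C}=\boldsymbol\Pi\mathbf C\boldsymbol\Pi$ is invertible on $V$, so the theorem applies with $V$ in place of $\mathbb R^n$.

For any $\eta\ne0$, the matrix $\tilde{\mathbf C}+\eta\mathbf Z\mathbf Z^t$ acts as $\tilde{\mathbf C}$ on $V$ and as multiplication by $\eta$ on $V^\perp$. Thus

$$\mathbf M=\boldsymbol\Pi\,(\tilde{\mathbf C}+\eta\mathbf Z\mathbf Z^t)^{-1}\,\boldsymbol\Pi$$

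inverts $\tilde{\mathbf C}$ on $V$ and vanishes on $V^\perp$, whatever the value of $\eta$. Since $\mathbf M\boldsymbol\Pi=\boldsymbol\Pi\mathbf M=\mathbf M$, the quantities $\mathbf E^\ell$, $\mathbf y$, $\mathbf b$ and $\mathbf F$ for the projected map are obtained by writing $\mathbf M$ for $\mathbf C^{-1}$. This is the pseudo-inverse prescription of [1], which is therefore unbeatable and lossless for the projected map.
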